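# The Price of a Speaker's Name: How Much Can a Near-Optimal Bottleneck Autoencoder Leak?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bottleneck autoencoders for voice conversion rely on self-reconstruction to drive the speaker out of the content code. The theory behind AutoVC exhibits one autoencoder whose code carries $o(T)$ nats about the speaker of a $T$-frame utterance. A speaker's identity, however, takes only $O(1)$ nats. We ask how much *any* near-optimal autoencoder can leak, without dividing by $T$. For a class of noisy sources that includes finite Markov speech in Gaussian noise, we find the exact answer. With $k$ speakers and a loss within $\Delta$ of the minimum, the worst-case leakage tends to $\min\{\Delta/2D,\log k\}$, where $D$ is the distortion per frame. In particular, every minimizer is asymptotically speaker-blind, however large the bottleneck rate. For noiseless Markov speech, a minimizer at the width prescribed for AutoVC can reveal the speaker completely, while at any smaller positive rate every minimizer leaks $O(1)$ nats, however many speakers there are.

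## 1 Introduction

A representation that records what was said but not who said it is useful both for changing a voice and for protecting one. AutoVC (Qian et al., 2019) proposes a simple way to learn it. Give the decoder the speaker's identity, restrict the size of the code, and train for reconstruction. The encoder should then have no reason to spend its limited capacity on the speaker.

The formal guarantee for this idea leaves three gaps. First, it concerns one specially constructed autoencoder, whereas training could return any autoencoder of small loss. Second, its disentanglement statement is $I(U;C)/T\to0$, where $U$ is the speaker and $C$ the code. With finitely many speakers, every encoder satisfies this, including one that writes down the speaker's name. Third, it does not address the quantity measured in practice, which is the accuracy of a speaker classifier applied to the code.

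This suggests a question. Does a small reconstruction loss actually force the code to hide the speaker, and how much loss does it cost to leak one nat?

We show that when speech has a noise floor, one nat costs exactly $2D$ in total squared error. The reason is a property of quantizers: for these sources, the index of *every* optimal fixed-rate quantizer converges to uniform in total variation. Without noise the picture changes, and the width that looks just right is already too wide.

## 2 Related Works

Speaker information has been removed from codes by adversarial training (Chou et al., 2018) and by bottlenecks (van den Oord et al., 2017; Qian et al., 2019). Recent speech codecs still assess the outcome with probing classifiers (Kim & Nam, 2026).

The closest theory concerns the folklore that compressed data look uniform. For lossless codes this holds in normalized divergence (Visweswariah et al., 1998; Han, 2005) and fails in total variation (Hayashi, 2008). For good lossy codes, Schieler & Cuff (2013) obtain an entropy deficit of $o(T)$. For regular memoryless sources, the redundancy bound of Zhang et al. (1997) reduces the deficit of optimal codes to $O(\log T)$. Vellambi et al. (2016) construct particular lossy codes with nearly uniform output. We know of no earlier dimension-free or vanishing bound that applies to all optimal codes.

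Our proofs borrow several ideas. Hoehner & Kur (2025) use Šidák's inequality to compare antipodal sphere coverings with random ones, and Mulgund (2026) proves exact one-sided comparisons of Gaussian maxima. Lemma 1.1 is an approximate comparison of this kind, with unequal thresholds. The idea that invariance under small perturbations forces Poisson statistics comes from Ruzmaikina & Aizenman (2005). Our encoder uses the Poisson functional representation of Li & El Gamal (2018). Deleting one codeword and inserting another is a standard device in fixed dimension (Graf et al., 2012).

## 3 Speaker Leakage of Optimal Autoencoders

Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $[M]=\{1,\dots,M\}$. Limits are taken as $T\to\infty$ unless stated otherwise.

### 3.1 Problem Formulation

A speaker $U$ is uniform on $[k]$, with $k\ge2$, and produces an utterance $X\in\mathbb R^T$. The content encoder outputs $C=E_c(X,U)\in[M]$, and the decoder outputs $\hat X=y(C,U)\in\mathbb R^T$. Both are arbitrary measurable maps, and both receive the speaker, as in the AutoVC architecture. The loss is
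$$L=\mathbb E|\hat X-X|^2+\lambda\,\mathbb E\|E_c(\hat X,U)-C\|_1 ,$$
where $\lambda\ge0$ and the labels are identified with distinct vectors.

Let $F_u(M)$ be the least value of $\mathbb E[|\hat X-X|^2\mid U=u]$ over quantizers with at most $M$ codewords. A nearest-codeword encoder that breaks ties by label has zero content loss. Hence the minimum of $L$ is $L^*=\frac1k\sum_uF_u(M)$. We study
$$\mathrm{Leak}_T(\Delta)=\sup\{I(U;C):\ L\le L^*+\Delta\}.$$
Neither the loss nor the information is divided by $T$.

### 3.2 The Price of Leakage

**Theorem 1.** *Fix $k$ and $\sigma>0$, and assume the following for each speaker $u$.*

1. *$X=S+\sigma N$, where $S$ is a bounded stationary process and $N$ is independent standard white Gaussian noise.*
2. *For every $b$, every bounded measurable $f$ on $\mathbb R^b$ and every $\eta>0$, the average of $f$ over the first $n$ disjoint $b$-blocks of $S$ is within $\eta$ of its mean, except with probability exponentially small in $n$.*
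3. *$\frac1T\log M\to R$, where $h_u-\frac12\log(2\pi e\sigma^2)<R<\infty$ and $h_u$ is the differential entropy rate of $X$.*

*Put $D_u=e^{2(h_u-R)}/(2\pi e)$ and $D=\min_uD_u$, and fix $\Delta\ge0$. Uniformly over autoencoders with $L\le L^*+\Delta$,*
$$I(U;C)\le\frac{\Delta}{2D}+o(1),\qquad \frac1k\sum_u \mathrm{TV}\big(P_{C|U=u},\mathrm{Unif}[M]\big)\le\sqrt{\frac{\Delta}{4D}}+o(1).\tag{1}$$
*If all speakers have the same entropy rate, as AutoVC assumes, then*
$$\lim_{T\to\infty}\mathrm{Leak}_T(\Delta)=\min\Big\{\frac{\Delta}{2D},\ \log k\Big\}.\tag{2}$$

Assumption 2 holds for every function of a finite, irreducible, aperiodic Markov chain of any order. The threshold in Assumption 3 is the information rate between $S$ and $X$, so the assumption says that the bottleneck has room for the speech beneath the noise. Every larger rate is allowed.

At $\Delta=0$, no classifier can asymptotically beat chance on the code of any minimizer. Moreover, decoding one speaker's code with a second speaker's identity gives the law of the second speaker's self-reconstruction, up to $o(1)$ in total variation. This is the indistinguishability on which the intuitive explanation of AutoVC rests.

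The proof is in Appendix A. We first explain the idea.

### 3.3 Why does the speaker disappear?

If the code reveals the speaker, some speaker must use the labels unevenly. We show that uneven use is wasteful. Given bounded weights $w_i$, we replace codeword $i$ by about $w_i$ codewords and lower the loss by
$$2D\,\mathbb E\log w_C-o(1).$$
Moving weight from rare labels to popular ones then improves the code at no cost in size.

The difficulty is that the loss is of order $T$, and the replacement must not waste even a constant. To achieve this, we move a small perturbation from the speech to the codewords.

First perturb $X$ by a short diffusion that preserves its law, with strength governed by a large constant $t$. The original encoder now chooses among many labels, and the chosen codeword is worse for the unperturbed $X$ by $Dt^2$ on average. Next perturb each copy of each codeword by independent noise, which costs another $Dt^2$. The new encoder picks a label with exactly the same conditional law, and picks a copy whose noise points towards $X$. Independent perturbations offer asymptotically at least as good a choice as the correlated ones caused by the diffusion. This choice recovers $2Dt^2+2D\,\mathbb E\log w_C$.

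## 4 Bottleneck Width Analysis

The AutoVC theorem concerns noiseless finite-alphabet Markov speech, with a bottleneck exceeding the entropy by order $T^{2/3}$. The next result treats that setting.

**Theorem 2.** *Let each speaker be a stationary order-$\tau$ Markov chain on a finite set $\mathcal A\subset\mathbb R$. Assume that all transition probabilities are at least $p_0>0$ and that all speakers have entropy rate $H_0>0$. In (a) and (b), $k$ may grow with $T$.*

*(a) If $\frac1T\log M\to R\in(0,H_0)$, then for all large $T$ every minimizer of $L$ satisfies*
$$I(U;C)\le\log M-H(C\mid U)\le K,$$
*where $K$ depends only on $\mathcal A,\tau,p_0,R,H_0$.*

*(b) If $(\log M-TH_0-\log k)/\sqrt T\to\infty$, then some minimizer has a code from which $U$ can be recovered with probability tending to one.*

*(c) Let $k$ be fixed and $\frac1T\log M\to H_0$. If white Gaussian noise of any fixed positive variance is added to the speech, as both input and target, then $\mathrm{Leak}_T(0)\to0$.*

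Part (b) is elementary, and it covers the AutoVC width. Part (c) shows that at this same width, arbitrarily weak noise changes the worst case from complete leakage to none. The proof is in Appendix B.

## 5 Conclusion

For speech with a noise floor, reconstruction loss alone removes the speaker from a finite code, and the price of leakage is exactly $2D$ per nat.

The results are asymptotic and concern losses within a constant of the global minimum. They do not say that gradient training reaches such losses. Nor do they imply that conversion preserves content, since permuting one speaker's labels leaves the reconstruction error unchanged. We leave open the rates below the threshold in Assumption 3, and whether $K$ in Theorem 2(a) can be replaced by $o(1)$.

## Appendix A: Proving Theorem 1

Write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail, and $\varphi_2(\cdot,\cdot;\rho)$ for the bivariate density with correlation $\rho$. The letters $K,c$ denote positive constants independent of $T$. We use four standard facts.

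- **Hypercontractivity** (Nelson, 1973). If $G,G'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, $0\le\rho\le1$, then $P(G\in A,\,G'\in A)\le P(G\in A)^{2/(1+\rho)}$.
- **Transportation** (Talagrand, 1996). For $\nu=\mathcal N(y,DI)$, we have $W_2^2(P,\nu)\le2D\,KL(P\|\nu)$.
- **Plackett's identity** (Plackett, 1954). For a nondegenerate Gaussian vector $g$ with standard marginals, the derivative of $P(g_l\le b_l\ \forall l)$ in $\rho_{ij}$ is $\varphi_2(b_i,b_j;\rho_{ij})\,P(g_l\le b_l\ \forall l\mid g_i=b_i,g_j=b_j)$.
- **Hazard bound.** For $r>0$, we have $r\le\varphi(r)/\bar\Phi(r)\le r+1/r$.

**Lemma 1.1.** *Let $g_i$ be finitely many jointly Gaussian standard variables with arbitrary correlations $\rho_{ij}$. Suppose $r_i\ge r\ge1$ and $\sum_i\bar\Phi(r_i)\le\Lambda$. Then for $0<\eta\le\frac12$,*
$$P(g_i\le r_i\ \forall i)\ge e^{-\Lambda}-2\eta\Lambda^2-\Lambda\bar\Phi(r)^{\eta/2}.$$
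*In particular, for bounded $\Lambda$ the probability is at least $e^{-\Lambda}-o(1)$ as $r\to\infty$.*

*Proof.* Write $g=\sqrt{1-\eta}\,g'+\sqrt\eta\,g''$ with independent copies $g',g''$. Let $A_i=\{g_i>r_i\}$ and $q_i=P(A_i\mid g')$. Given $g'$, integrate Plackett's identity along the segment from the identity matrix to $(\rho_{ij})$. Drop the positive terms, and bound the conditional probabilities in the others by one. This gives
$$P\Big(\bigcap_iA_i^c\,\Big|\,g'\Big)\ge\prod_i(1-q_i)-\sum_{i<j:\ \rho_{ij}<0}\big[q_iq_j-P(A_i\cap A_j\mid g')\big].$$
The expectation of a bracket is $\int_{\rho_{ij}}^{(1-\eta)\rho_{ij}}\varphi_2(r_i,r_j;s)\,ds$.

Since $\sqrt z\,e^{-za}\le e^{-a}$ for $z,a\ge1$, we have $\varphi_2(r_i,r_j;s)\le\varphi(r_i)\varphi(r_j)e^{sr_ir_j}$ for $-1<s\le0$. The integral is therefore at most
$$\eta|\rho_{ij}|e^{-|\rho_{ij}|r_ir_j/2}\varphi(r_i)\varphi(r_j)\le\eta\,\frac{\varphi(r_i)\varphi(r_j)}{r_ir_j}\le4\eta\,\bar\Phi(r_i)\bar\Phi(r_j).$$
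Finally, $\prod(1-q_i)\ge e^{-\sum q_i}-\sum q_i^2$. Jensen's inequality gives $\mathbb Ee^{-\sum q_i}\ge e^{-\Lambda}$, and hypercontractivity gives $\mathbb Eq_i^2\le\bar\Phi(r_i)^{1+\eta/2}$. ∎

For the next three lemmas, fix one speaker and write $h,D,F$ for $h_u,D_u,F_u$. Assumption 3 says that $D<\sigma^2$.

Assumption 2 extends to functions of blocks of $(S,X)$ with at most quadratic growth. Indeed, given $S$, the terms are independent and uniformly subexponential, and their means are bounded functions of the blocks of $S$. We call this extension the *block law*. It implies that $X$ is ergodic.

A quantizer has codewords $y_1,\dots,y_M$, an index $C=C(X)$, an output $Y=y_C$ and a loss $\mathcal L=\mathbb E|X-Y|^2$. Call a sequence of quantizers *efficient* if $\frac1T\log M\to R$ and $\mathcal L\le TD+o(T)$. This implies $\mathbb E|Y|^2=O(T)$.

Optimal quantizers are efficient. For $D<D'<\sigma^2$, removing a component of variance $D'$ from the noise gives a test channel with distortion $D'$ and information rate $h-\frac12\log(2\pi eD')<R$. The source coding theorem for stationary ergodic sources (Berger, 1971) then gives $\limsup F(M)/T\le D'$.

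Let $p$ be the density of $X$, and let $\psi=-\nabla\log p$, so that $\psi(X)=\mathbb E[N\mid X]/\sigma$. Put $\mu(x)=x-D\psi(x)$.

Let $\psi^b$ apply the $b$-dimensional version of $\psi$ to each complete $b$-block, with zeros on the remainder. Since $S$ is bounded, each block map has bounded first and second derivatives. On each block, $\psi^b(X)$ is the conditional expectation of $\psi(X)$ given that block. Writing $\mathcal J_T=\mathbb E|\psi(X)|^2/T\le\sigma^{-2}$, we get $\mathbb E|\psi-\psi^b|^2/T=\mathcal J_T-\mathcal J_b+o(1)$. It follows that $\mathcal J_T\to\mathcal J:=\sup_b\mathcal J_b$ and
$$\lim_{b\to\infty}\limsup_{T\to\infty}\tfrac1T\,\mathbb E|\psi(X)-\psi^b(X)|^2=0.\tag{3}$$
Set $\kappa=1-D\mathcal J>0$.

**Lemma 1.2.** *For efficient quantizers, the following limits hold in probability, and the second also holds in $L^1$:*
$$\tfrac1T|X-Y|^2\to D,\qquad\tfrac1T\langle Y,\psi(X)\rangle\to\kappa,\qquad\tfrac1T|Y-\mu(X)|^2\to D\kappa .$$

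*Proof.* Since $h(X\mid C)\ge Th-\log M$,
$$\mathbb E\,KL\big(P_{X|C}\,\|\,\mathcal N(Y,DI)\big)=-h(X\mid C)+\tfrac T2\log(2\pi D)+\tfrac{\mathcal L}{2D}=o(T).$$
By transportation, there is a standard Gaussian $W$, independent of $C$, such that $\tilde X=Y+\sqrt DW$ satisfies $\mathbb E|X-\tilde X|^2=o(T)$. This proves the first limit.

Given $C$, Gaussian integration by parts shows that $\langle\tilde X-Y,\psi^b(\tilde X)\rangle-D\operatorname{div}\psi^b(\tilde X)$ is a sum of independent centered block terms. Its second moment is $O(T)$. Replacing $\tilde X$ by $X$ changes it by $o(T)$ in $L^1$, by the derivative bounds and Cauchy–Schwarz.

By the block law and integration by parts, $\frac1T\operatorname{div}\psi^b(X)$ and $\frac1T|\psi^b(X)|^2$ both tend to $\mathcal J_b$, and $\frac1T\langle X,\psi^b(X)\rangle\to1$. Letting $b\to\infty$ and using (3), we obtain in probability
$$\tfrac1T\langle X-Y,\psi\rangle\to D\mathcal J,\qquad\tfrac1T|\psi|^2\to\mathcal J,\qquad\tfrac1T\langle X,\psi\rangle\to1 .$$
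These give the other two limits. Since $\mathbb E|\psi|^4=O(T^2)$, the variable $\langle Y,\psi\rangle/T$ is bounded in $L^{4/3}$, which gives $L^1$ convergence. ∎

The next lemma supplies a small reserve of codewords, to be used when the main construction fails.

**Lemma 1.3.** *Fix $\delta\in(0,1)$ and codebooks with $\frac1T\log M\to R$, and adjoin the codeword $0$. There is a set of $o(M)$ codewords, including $0$, with the following property. Form a reserve by keeping this set and keeping each other codeword independently with probability $\delta$. Let $\Xi$ be the squared distance from $X$ to the reserve minus its squared distance to the whole codebook. Then for large $T$,*
$$P(\Xi>v)\le K_\delta\,v^{-5/4}\qquad\text{for all }v\ge1 .$$

*Proof.* By Assumption 3, we can choose $b$ and $R_0<R_1<R$ such that a $b$-block of $S$ and the corresponding block of $X$ have mutual information below $bR_0$. Let $q$ be the product of the block marginals of $X$, including the last short block, and put
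$$\Omega_S=\{x:p(x\mid S)\le e^{R_0T}q(x)\}.$$
The log-likelihood ratio of a block has linear growth, so the block law gives $P(X\notin\Omega_S)\le Ke^{-cT}$.

Always keep $0$ and the codewords whose Voronoi cells $V_i$ have $q(V_i)>e^{-R_1T}$. There are $o(M)$ of these. Call the other codewords *light*. They satisfy $P(X\in V_i\cap\Omega_S\mid S)\le e^{-(R_1-R_0)T}$.

Suppose $v\le T^2$. Set $m=\lceil v^{1/4}\rceil$ and $\rho=1-m/T$. With fresh standard Gaussians $G_j$, let
$$X^j=S+\sigma\big(\rho N+\sqrt{1-\rho^2}\,G_j\big),\qquad j=1,\dots,m.$$
Let $Y^0$ and $Y^j$ be the codewords nearest to $X$ and $X^j$. Then
$$0\le|X-Y^j|^2-|X-Y^0|^2\le2\langle X-X^j,Y^0-Y^j\rangle .$$
The pair $(X,X^j)$ is exchangeable and $|Y^0|\le2|X|$. So the right side has $L^2$ norm at most
$$4\|\langle X-X^j,Y^0\rangle\|_2\le K\big((1-\rho)T+\sqrt{(1-\rho^2)T}\big)\le Km .$$
Thus every $Y^j$ has excess at most $v$, except with probability $Km^3/v^2$.

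Given $S$, two of the $X^j$ have correlation $\rho^2$, and $2/(1+\rho^2)\ge1+m/T$. Apply hypercontractivity to each light $V_i\cap\Omega_S$ and sum. The probability that the two select the same light codeword is at most $e^{-(R_1-R_0)m}+Ke^{-cT}$. If all the $Y^j$ are light and distinct, the reserve misses them all with probability $(1-\delta)^m$. Hence
$$P(\Xi>v)\le Km^3v^{-2}+Km^2e^{-cm}+(1-\delta)^m\le K_\delta v^{-5/4}.$$
For $v>T^2$, use $\Xi\le|X|^2$ and $\mathbb E|X|^8\le KT^4$. ∎

**Lemma 1.4 (reweighting).** *Take efficient quantizers and weights $w_i\in[1/\beta,\beta]$, with $\beta$ fixed.*

*(i) $F\big(\sum_iw_i\big)\le\mathcal L-2D\,\mathbb E\log w_C+o(1)$.*

*(ii) Let $\mathcal G\subset[M]$ satisfy $|\mathcal G|/M\to\alpha\in(0,1)$, and fix $a\ge0$. There is a quantizer with two groups of codewords, of sizes at most $\sum_{i\in\mathcal G}w_i$ and $\sum_{i\notin\mathcal G}w_i$, whose loss $\mathcal L'$ and probability $\alpha'$ of using the first group satisfy*
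$$\mathcal L'-a\alpha'\le\mathcal L-aP(C\in\mathcal G)-2D\,\mathbb E\log w_C+o(1).$$

*Proof.* Fix a small $\delta>0$ and a large $t$. We write $\mathsf o$ for any quantity with $\lim_{t\to\infty}\limsup_{T\to\infty}|\mathsf o|=0$.

**Step 1: perturb the speech.** Let $\epsilon=Dt^2/(\kappa T)$. Run the diffusion
$$dX_s=-\tfrac12\psi(X_s)\,ds+dB_s,\qquad X_0\sim p,$$
up to time $\epsilon$. Its drift is a Lipschitz gradient, and it is stationary and reversible. Let $C$ now denote the index of $X_\epsilon$, and let $Y=y_C$.

Put $B=B_\epsilon$, $A=\int_0^\epsilon\psi(X_s)\,ds$ and $\hat B=A-B$. Then $X_0=X_\epsilon-\frac12A+\hat B$. By reversibility, $\hat B\sim\mathcal N(0,\epsilon I)$ is independent of $X_\epsilon$, and hence of $Y$.

We have $\sup_s\mathbb E|X_s-X_\epsilon|^2=O(1)$. By (3), stationarity and the Lipschitz property of $\psi^b$, it follows that $\sup_s\mathbb E|\psi(X_s)-\psi(X_\epsilon)|^2=o(T)$. Lemma 1.2 now gives
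$$\langle Y,A\rangle\to Dt^2,\qquad|X_0-Y|/\sqrt T\to\sqrt D,\qquad\sqrt\epsilon\,|Y-\mu(X_0)|\to Dt,\tag{4}$$
the first two in $L^1$ and the third in probability. Since $\mathbb E|X_0|^2=\mathbb E|X_\epsilon|^2$,
$$\mathbb E|X_0-Y|^2=\mathcal L+2\,\mathbb E\langle X_\epsilon-X_0,Y\rangle=\mathcal L+Dt^2+o(1).\tag{5}$$

**Step 2: the selected label is unlikely given $X_0$.** Define
$$\pi_i=P(C=i\mid X_0),\qquad r_i=\bar\Phi^{-1}(\pi_i),$$
and let $\bar r_i$ be $r_i$ clipped to $[t-\sqrt t,\,t+\sqrt t]$. Call $i$ *good* if $r_i\ge t-\sqrt t$, and *bad* otherwise. With $\gamma$ denoting Euler's constant, we claim that
$$\limsup_TP(C\text{ bad})\le Ke^{-ct},\qquad t\,\mathbb E\bar r_C\ge t^2-\gamma+\mathsf o.\tag{6}$$
In this step, $K$ and $c$ do not depend on $t$.

Let $g_i$ be the component of $B/\sqrt\epsilon$ in the direction of $y_i-\mu(X_0)$, using any fixed direction if that vector vanishes. Given $X_0$, the $g_i$ are jointly Gaussian and standard. Substituting $\langle Y,B\rangle=\langle Y,A\rangle-\langle Y,\hat B\rangle$ and using (4),
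$$g_C=t+\zeta+o_P(1),\qquad\zeta=-\frac{\langle Y,\hat B\rangle+\langle\mu(X_0),B\rangle}{Dt}.$$
The two terms of $\zeta$ are centered Gaussians given $X_\epsilon$ and $X_0$ respectively, with variances $|Y|^2/(D\kappa T)$ and $|\mu(X_0)|^2/(D\kappa T)$. These variances have bounded means, and they are below a constant with probability tending to one. Thus
$$\mathbb E\zeta=0,\qquad\mathbb E\zeta^2\le K,\qquad\limsup_TP(|\zeta|>s)\le4e^{-cs^2}.$$
Let $\bar g$ be $g_C$ clipped to $[t-\frac12\sqrt t,\,t+\frac12\sqrt t]$. By these bounds and Cauchy–Schwarz,
$$\limsup_T\big(P(\bar g\ne g_C)+|\mathbb E\bar g-t|\big)\le Ke^{-ct}.\tag{7}$$

There are at most $1/\bar\Phi(t-\sqrt t)$ bad labels. A union bound gives
$$P(C\text{ bad},\ \bar g=g_C)\le\bar\Phi(t-\tfrac12\sqrt t)/\bar\Phi(t-\sqrt t)\le e^{-ct}.$$
Together with (7), this proves the first claim.

For the second claim, let $Z=\max\{t(g_i-r_i):|r_i-t|\le\sqrt t\}$, with $\max\emptyset=-\infty$. By the hazard bound and $\sum\pi_i=1$, the sum of $\bar\Phi(r_i+s/t)$ over these labels is at most $e^{-s}+\mathsf o$ for each fixed $s$, uniformly in $X_0$. It is also at most $e^{-s/2}$ for all $s\ge0$. Lemma 1.1 and the union bound, applied given $X_0$, yield
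$$P(Z>s)\le1-e^{-e^{-s}}+\mathsf o,\qquad P(Z>s)\le e^{-s/2}\quad(s\ge0).$$
Integrating gives $\mathbb E\max(Z,-\ell)\le\mathbb E\max(\Gamma,-\ell)+\mathsf o$ for fixed $\ell$, where $\Gamma$ is standard Gumbel and $\mathbb E\Gamma=\gamma$.

If $C$ is good and $\bar g=g_C$, then $t(\bar g-\bar r_C)\le\max(Z,-\frac12t^{3/2})$. On the exponentially unlikely complement, $t(\bar g-\bar r_C)\le2t^{3/2}$. Letting $\ell\to\infty$ last, we obtain $t\,\mathbb E(\bar g-\bar r_C)\le\gamma+\mathsf o$. With (7), this proves (6).

**Step 3: perturb the codewords.** Put $w_i'=(1-3\delta)w_i$. Give each label $i$ a Poisson number of *children*, with mean $w'_i$. Each child has the form
$$y_i+t\sqrt{D/T}\,\xi,$$
with its own standard Gaussian vector $\xi$. The new codebook consists of all children and the reserve of Lemma 1.3, with retention probability $\delta/\beta$. All these choices are independent of one another and of the input.

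Given an input $x$, compute $\pi_i$ and $\bar r_i$ at $X_0=x$. For each child of a good label $i$, let $z$ be the component of $\xi$ in the direction of $x-y_i$. Activate the child independently with probability $\pi_i/\bar\Phi(\bar r_i)\le1$, and give it the arrival time
$$w_i'\,\bar\Phi(z)/\bar\Phi(\bar r_i).$$
Since $\bar\Phi(z)$ is uniform, the active children of $i$ arrive as a Poisson process of rate $\pi_i$ on $[0,w_i'/\bar\Phi(\bar r_i)]$. For large $t$, this interval contains $[0,t]$. Add dummy arrivals beyond this interval, and on the whole half-line for bad labels, so that every label $i$ has rate $\pi_i$ on $[0,\infty)$.

Let $V$ be the first arrival time and $C'$ its label. Then $(X,C')$ has exactly the law of $(X_0,C)$, and $V$ is an independent standard exponential.

Declare *success* if $C'$ is good and $t^{-3}\le V\le t$. On success the first arrival is a real child, and we output it. On failure we output the nearest reserve codeword. By (6), $\limsup_TP(\text{failure})=O(t^{-3})$.

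**Step 4: compute the loss.** On success, $\bar\Phi(z)=\bar\Phi(\bar r_{C'})V/w'_{C'}$ and $|\log(w'_{C'}/V)|=O(\log t)$. The hazard bound gives
$$tz=t\bar r_{C'}+\log(w'_{C'}/V)+O(t^{-1/2}\log t).$$
In particular $|z|\le2t$. Since $\mathbb E(-\log V)=\gamma$ and $t^2P(\text{failure})=\mathsf o$, (6) yields
$$\mathbb E[tz;\text{success}]\ge t^2+\mathbb E\log w_C'+\mathsf o.\tag{8}$$

The selection does not look at the other $T-1$ components of $\xi$. Averaging over them, the error on success is
$$|X-y_{C'}|^2-2t\sqrt{D/T}\,|X-y_{C'}|\,z+\frac{Dt^2}{T}(T-1+z^2).$$
On failure the error is at most $|X-y_{C'}|^2+\Xi$. Lemma 1.3 makes $\Xi$ uniformly integrable, so $\mathbb E[\Xi;\text{failure}]=\mathsf o$. By (4), (5) and (8), the expected error is at most
$$(\mathcal L+Dt^2)-2D\big(t^2+\mathbb E\log w'_C\big)+Dt^2+\mathsf o=\mathcal L-2D\,\mathbb E\log w'_C+\mathsf o.$$

The expected codebook size is at most $(1-2\delta)\sum w_i+o(M)$. By a Chernoff bound, the size exceeds $\sum w_i$ with probability at most $e^{-cM}$. In that event use only the codeword $0$, which adds $o(1)$ to the expected error. Fix a realization of the codebook and of the encoder's randomness that does at least as well as the average. Letting $T\to\infty$, then $t\to\infty$, then $\delta\to0$ proves (i).

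For (ii), put the children and reserve copies of labels in $\mathcal G$ into the first group, and everything else into the second. The size bound applies to each group separately. The first group is used with probability at least $P(C\in\mathcal G)-P(\text{failure})-o(1)$. Fix a realization for which $\mathcal L'-a\alpha'$ is at most its average, and take the same limits. ∎

*Proof of Theorem 1.* Take any sequence of autoencoders with $L\le L^*+\Delta$. Let $\Delta_u\ge0$ be the reconstruction error of speaker $u$ minus $F_u(M)$. Then $\frac1k\sum\Delta_u\le\Delta$, so each speaker's quantizer is efficient.

Let $w$ be weights bounded above and away from zero, with average $\bar w$ over $[M]$. Lemma 1.4(i), applied to $w/\bar w$, gives
$$\mathbb E[\log w_C\mid U=u]-\log\bar w\le\frac{\Delta_u}{2D}+o(1).\tag{9}$$

**Information.** Fix $\eta\in(0,1)$. For speaker $u$ take $w^u_i=(1-\eta)kP(U=u\mid C=i)+\eta$, with a uniform posterior on unused labels. Then $\frac1k\sum_u\bar w^u=1$. Averaging (9) over $u$ and using Jensen's inequality,
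$$I(U;C)+\log(1-\eta)\le\frac\Delta{2D}+o(1).$$
Now let $\eta\to0$.

**Total variation.** Let $\mathcal G$ attain the distance $d_u=P(C\in\mathcal G\mid U=u)-|\mathcal G|/M$. Take $w_i=e^{\theta\mathbf 1[i\in\mathcal G]}$ with $\theta=4d_u$. Hoeffding's lemma gives $\log\bar w\le\theta|\mathcal G|/M+\theta^2/8$, so (9) gives $2d_u^2\le\Delta_u/(2D)+o(1)$. Averaging over $u$ completes (1). The bounds are uniform because the sequence was arbitrary.

**Sharpness.** Now suppose $D_u=D$ for all $u$. The upper bound in (2) follows from (1) and $I(U;C)\le\log k$. For the lower bound we may assume $\Delta>0$. Fix $\alpha\in(0,1)$ with $2D\alpha\log k<\Delta$. Choose $\mathcal G$ of size $\alpha_TM$, a multiple of $k$, with $\alpha_T\to\alpha$.

For each speaker, start with an optimal quantizer. By (1) at $\Delta=0$, it has $P(C\in\mathcal G\mid U=u)\to\alpha$. Apply Lemma 1.4(ii) with weight $1/k$ on $\mathcal G$, weight $1$ elsewhere, and $a=2D\log k$. After padding with unused codewords, the groups have sizes $\alpha_TM/k$ and $(1-\alpha_T)M$, and
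$$\mathcal L'\le F_u(M)+2D\alpha'\log k+o(1).\tag{10}$$

The new quantizer is efficient. Fix $\theta\in\mathbb R$ and let $s=\alpha_Te^\theta+1-\alpha_T$. Apply Lemma 1.4(i) to the new quantizer, with weight $ke^\theta/s$ on the first group and $1/s$ on the second. These weights sum to $M$. Comparison with (10) gives
$$\theta\alpha'\le\log s+o(1)\le\theta\alpha+\theta^2/8+o(1).$$
Taking small $\theta$ of both signs shows that $\alpha'\to\alpha$.

Give each speaker private labels for the first group, and let all speakers share the labels of the second. This uses exactly $M$ labels. Make the codewords distinct by a negligible perturbation, and redefine the encoder at each codeword to return its label. This last change affects a null set of inputs and makes the content loss zero.

By (10), $L\le L^*+\Delta$ for large $T$. A private label identifies the speaker, so $I(U;C)\ge\alpha\log k-o(1)$. Taking the supremum over admissible $\alpha$ proves (2). ∎

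## Appendix B: Proving Theorem 2

Let $P$ be one speaker's law on $\mathcal A^T$. Since transitions are bounded below, covariances decay geometrically. Hence, uniformly over speakers,
$$\mathbb E[-\log P(X)]=TH_0+O(1),\qquad\operatorname{Var}[\log P(X)]=O(T).\tag{11}$$

**Lemma 2.1.** *Suppose $\frac1T\log M\to R>0$. There is $r=r(\tau,p_0,R)$ such that, for large $T$, the following holds. If $P(B)\le1/M$, then the strings within Hamming distance $2r$ of $B$ have probability at least $2P(B)$.*

*Proof.* Assume $B$ is nonempty and let $Q=P(\cdot\mid B)$. Cut the frames into at most $T/r$ consecutive blocks $x_j$, with lengths between $r\ge\tau$ and $2r$.

Conditioning reduces entropy under $Q$. Also $P(x_j\mid\text{rest})\le p_0^{-\tau}P(x_j\mid\text{past})$, because at most $\tau$ later transitions involve $x_j$. The chain rule therefore gives
$$\log M\le KL(Q\|P)\le\sum_j\Big(\mathbb E_Q\log\frac{Q(x_j\mid\text{rest})}{P(x_j\mid\text{rest})}+\tau\log\frac1{p_0}\Big).$$
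On $B$, the ratio equals $1/P(B\mid\text{rest})$. By Jensen's inequality, its expected logarithm is at most $\log(P(B^j)/P(B))$, where $B^j$ consists of the strings that agree with some member of $B$ outside block $j$. So for some $j$,
$$\log\frac{P(B^j)}{P(B)}\ge\frac{r\log M}{T}-\tau\log\frac1{p_0}.$$
This exceeds $\log2$ when $r$ is large. ∎

*Proof of Theorem 2.* **(a)** A minimizer of $L$ gives an optimal quantizer for each speaker, so it uses nearest codewords. Every cell is nonempty, since $M<|\mathcal A|^T$ and an unused codeword could lower the error. Every codeword is the centroid of its cell, and so lies in $[\min\mathcal A,\max\mathcal A]^T$.

Choose a label $j$ of probability at most $1/M$, and let
$$g(x)=\min_{i\ne j}|x-y_i|^2-|x-y_j|^2 .$$
The set $\{g>0\}$ lies in cell $j$. Changing $2r$ frames changes $g$ by at most $\ell=4r\operatorname{diam}(\mathcal A)^2$. Lemma 2.1 gives $P(g>(n+1)\ell)\le\frac12P(g>n\ell)$ for all $n\ge0$. Deleting $y_j$ therefore costs $\mathbb Eg^+\le2\ell/M$.

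Take $i\ne j$, a frame $s$ and a letter $a$. Reuse the freed label for a copy of $y_i$ whose $s$-th coordinate is set to $a$. This gains at least
$$\mathbb E\big[(X(s)-y_i(s))^2;\ C=i,\ X(s)=a\big].$$
By optimality, the gain is at most $2\ell/M$. Summing over $s$ and $a$ gives
$$\mathbb E\big[|X-y_i|^2;\ C=i\big]\le2\ell|\mathcal A|\,T/M.\tag{12}$$
The same bound holds for $i=j$, because that cell has probability at most $1/M$.

Let $\Omega=\{|X-y_C|^2\ge\eta T\}$. A string within squared distance $\eta T$ of a given point differs from the string nearest that point in $O(\eta T)$ frames. For small fixed $\eta$, the complement of $\Omega$ thus contains at most $e^{R'T}$ strings, for some $R'<H_0$. By (11) and Chebyshev's inequality, $P(\Omega^c)=O(1/T)$.

By (12), $P(C=i,\,\Omega)\le K/M$ for every $i$. Hence, for this speaker,
$$H(C)\ge P(\Omega)\log\frac{MP(\Omega)}K\ge\log M-O(1).$$
All constants are uniform over speakers, which proves (a).

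**(b)** For each speaker, at most $\lfloor M/k\rfloor$ strings have probability at least $1/\lfloor M/k\rfloor$. By (11), these strings carry probability $1-o(1)$. Take any minimizer, and permute each speaker's labels so that the images of these $k$ sets are disjoint. The reconstruction error is unchanged and the content loss remains zero. The code now determines $U$ with probability $1-o(1)$.

**(c)** Write $S$ for the chain and $X=S+\sigma N$. Given all the other letters of $S$, each value of $S(s)$ has probability bounded below. A Gaussian observation therefore leaves it with conditional entropy at least some $c>0$, and
$$H(S\mid X)\ge\sum_sH\big(S(s)\mid X(s),\,(S(s'))_{s'\ne s}\big)\ge cT.$$
So the information rate between $S$ and $X$ is strictly below $H_0=R$. All assumptions of Theorem 1 hold, and (1) gives $\mathrm{Leak}_T(0)\to0$. ∎
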